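# On the anchor mass that variational inference needs to handle common words

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi and Risteski proved that a thresholded form of variational inference learns topic models from correctly initialized supports. Their analysis tolerates *common words*, whose probabilities in different topics differ by a factor of at most $\kappa$. It requires these words to have total mass at most $\kappa^{-100}$, almost all documents to be almost pure, and topics to occur almost independently.

We ask whether anchor words alone can make the ordinary, unthresholded updates succeed, whatever the distribution of topic proportions. They can, and the critical mass of common words is
$$\frac{2+o(1)}{\sqrt\kappa}\qquad(\kappa\to\infty).$$
Below this mass, the ground truth is the only stationary point for any noiseless corpus of full rank, and the updates converge to it from every initialization with the correct supports. The result is stable under noise, and a smoothed version of the updates needs only polynomially many iterations. Above this mass, there is a corpus with four topics and two common words on which the uniform initialization converges to a strict local optimum far from the truth. Our bounds are explicit for every $\kappa>1$, and they also match as $\kappa\to1$.

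## 1 Introduction

Variational inference is a standard way to fit topic models (Blei et al., 2003). On long documents it reduces to multiplicative updates for a non-convex KL objective. General guarantees for updates of this kind, such as those of Balakrishnan et al. (2017) for EM, assume a starting point close to the answer.

Awasthi and Risteski (2015) showed that much less can be enough: for a family of sparse models, it suffices to know which parameters are zero. Their proof makes progress on a word by using documents in which only one topic could have produced it. A word shared by all topics has no such documents, and they handle these words under much stronger hypotheses. They mention that bad instances can be built from anchor and common words alone, and they leave the trade-off between anchor mass and dynamic range unexplored.

We study a worst-case form of this trade-off. *Is there an amount of anchor mass that guarantees success by itself, with no sparsity, independence or purity assumption on the documents? If so, how much?* Once the anchors are known, other algorithms can recover the topics, so the question is about the likelihood and the updates that are used to optimize it.

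## 2 Topic models

There are $K$ topics, and topic $i$ is a distribution $\beta^*_i$ over words. Document $d$ of a finite corpus has topic proportions $\gamma^*_d$ and word distribution $f^*_d=\sum_i\gamma^*_{d,i}\beta^*_i$. We write $\mathbf E_d$ for the average over the corpus. Fix $p\in(0,1)$ and $\kappa>1$. We assume the following.

- *Anchor words.* Each topic $i$ has words that occur in no other topic. Their total probability is $p_i^*\ge p$.
- *Common words.* Every other word $j$ satisfies $0<\beta^*_{i,j}\le\kappa\beta^*_{k,j}$ for all topics $i,k$.
- *Long documents.* The observed frequencies satisfy $(1-\epsilon)f^*_d\le\tilde f_d\le(1+\epsilon)f^*_d$ entrywise, where $0\le\epsilon\le1/2$. This is the noise model of Awasthi and Risteski.
- *Full rank.* The smallest eigenvalue $\Lambda$ of $\mathbf E_d[\gamma^*_d\gamma_d^{*\top}]$ is positive.

Anchor words underlie the learning algorithms of Arora et al. (2012, 2013), which do not use variational updates. Li, Liang and Risteski (2016) and Li and Liang (2017) analyze alternating algorithms with specially designed decoding steps and a warm start. The latter allows strong correlations, subject to moment and decay conditions. Le et al. (2021) study spurious optima of fixed-support factorization under squared loss, with conditions on the support pattern. In our setting the same pattern can be benign or not, depending on the probabilities.

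The closest result is the common-word theorem of Awasthi and Risteski. Besides the mass bound $\kappa^{-100}$, it needs a $1-\kappa^{-100}$ fraction of the documents dominated by each topic to contain that topic in proportion at least $1-\kappa^{-100}$. It also needs a sparse, weakly correlated prior and a thresholded M-step. We use none of these conditions.

Our results are stated in terms of
$$I=(\kappa-1)\frac{1-p}{p},\qquad G_1=\frac{2(\kappa+1)}{\sqrt{\kappa+3}},\qquad G_2=1+\frac{2\kappa^{3/2}}{\kappa+1}.$$
Elementary algebra gives $G_1\le2\sqrt\kappa\le G_2<G_1+1$, and both $G_1$ and $G_2$ tend to $2$ as $\kappa\to1$.

**Theorem (informal).** *If $I<G_1$, support-initialized variational inference recovers the topics on every corpus. If $I>G_2$, it fails on some noiseless corpus.*

## 3 Variational updates in the long document limit

Let $\Omega$ be the set of pairs $(\gamma,\beta)$ of row-stochastic matrices that vanish wherever $(\gamma^*,\beta^*)$ does. Put $f_d=\sum_i\gamma_{d,i}\beta_i$ and
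$$L(\gamma,\beta)=\mathbf E_d\,KL(\tilde f_d\,\|\,f_d).$$
We only consider points where $L$ is finite. Let $\rho_{d,j}=\tilde f_{d,j}/f_{d,j}$, with value $0$ if $\tilde f_{d,j}=0$. Define
$$\gamma^+_{d,i}=\gamma_{d,i}\sum_j\beta_{i,j}\rho_{d,j},\qquad
\beta^+_{i,j}=\lambda_{i,j}\beta_{i,j},\qquad
\lambda_{i,j}=\frac{\mathbf E_d[\gamma_{d,i}\rho_{d,j}]}{\mathbf E_d[\gamma^+_{d,i}]}.$$
We consider two variants.

- *Full updates.* Set $\gamma$ to the minimizer of $L(\cdot,\beta)$, then replace $\beta$ by $\beta^+$. The anchors make $L$ strictly convex in $\gamma$, so the minimizer is unique and continuous in $\beta$. It satisfies $\gamma^+=\gamma$. These are the long-document variational updates derived by Awasthi and Risteski, before thresholding.
- *Incomplete updates.* Replace $(\gamma,\beta)$ by $(\gamma^+,\beta^+)$. This is the EM algorithm of Hofmann (1999), a close relative of the updates of Lee and Seung (2001).

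At a point with $\gamma^+=\gamma$, define
$$\operatorname{gap}(\gamma,\beta)=\max_{i,j:\ \beta^*_{i,j}>0}\lambda_{i,j}-1.$$
This is the usual gradient criterion for mixture likelihoods (Lindsay, 1983). It is nonnegative, since $\sum_j\beta_{i,j}\lambda_{i,j}=1$. A point is *stationary* if $\gamma^+=\gamma$ and the gap is zero. These are the KKT conditions for $L$ on $\Omega$, so every local minimum is stationary.

## 4 Initialization

A *support initialization* is any point of $\Omega$ with exactly the same supports as $(\gamma^*,\beta^*)$. It requires only the identity of the anchors, because a topic is present in a long document exactly when its anchors are. The *uniform initialization* makes each row uniform on its support.

Merging all anchors of a topic into one word commutes with the updates. After any M-step, the topic's anchor mass is divided among its anchors in proportion to their corpus frequencies, which is correct up to a factor $1+O(\epsilon)$. We therefore work with merged anchors, and write $p_i$ for the probability that the estimate $\beta_i$ gives to its anchor.

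## 5 Case study 1: Heavy anchors, arbitrary topic priors

The constants $C$ in the next two theorems depend only on $p$ and $\kappa$.

**Theorem 1.** *Suppose $I<G_1$. From every support initialization, both variants converge to a stationary point. Every stationary point satisfies*
$$\max_i\|\beta_i-\beta^*_i\|_1\le C\epsilon/\sqrt\Lambda.$$
*If $\epsilon=0$, then $(\gamma^*,\beta^*)$ is the only stationary point.*

Adding a small pseudo-count in the M-step gives a polynomial bound under the same condition. Let $N$ be the number of words in the support of each topic, after merging anchors.

**Theorem 2.** *Suppose $I<G_1$, let $0<\zeta\le1$, and put $\nu=\zeta p\Lambda/(2N)$. Start from $\beta_{i,j}=1/N$ on the supports. Run the full updates with the new $\beta_{i,j}$ proportional to $\mathbf E_d[\gamma_{d,i}]\beta^+_{i,j}+\nu$ on the supports. Within*
$$O\!\left(\frac{N\log(KN)}{p\Lambda\zeta^3}\right)$$
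*iterations, some iterate has gap at most $3\zeta$. Every such iterate satisfies $\max_i\|\beta_i-\beta^*_i\|_1\le C(\epsilon+\sqrt\zeta)/\sqrt\Lambda$.*

The difficulty is that the hypotheses constrain only the true topics. An estimated topic can have almost no anchor mass, and the estimates can have unbounded dynamic range. The proof has three steps.

- *Choosing a test direction.* We split each true topic's common words into a floor shared by all topics and an excess. We rescale the excess by the ratio of estimated to true anchor mass. The gap bounds the average correlation of the residual with the resulting direction.
- *Bounding each document separately.* The E-step moves positive and negative residual mass from the common words to the anchors, without increasing either total. We show that this alone makes the correlation positive in every document that is not fitted up to the noise. This step produces $G_1$, and it is the reason no assumption on the prior is needed.
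- *Reaching a small gap.* For Theorem 1 we use a standard Łojasiewicz argument. For Theorem 2 we bound the decrease of a penalized objective.

## 6 Case study 2: Light anchors, rare topics

**Theorem 3.** *Suppose $I>G_2$. There is an instance satisfying the assumptions of Section 2, with $\epsilon=0$, four topics, two common words and four distinct documents, for which the following hold.*

1. *$L$ has a strict local minimum $(\gamma^\circ,\beta^\circ)$ on $\Omega$ with $\max_i\|\beta^\circ_i-\beta^*_i\|_1>1$.*
2. *Both variants converge to it from every point in a neighborhood.*
3. *If the anchors of two of the topics are split into sufficiently many words, the full updates converge to it from the uniform initialization.*

At this local minimum, each common word belongs entirely to one rare topic, and it is the word which that topic really uses *less*. The two frequent topics keep only their anchors. We correlate the topics across documents so that handing a little of either word to any other topic makes the fit worse.

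Let $p_c(\kappa)$ be the infimum of the values of $p$ for which the full updates recover every noiseless instance from every support initialization. Theorems 1 and 3 give the trade-off.

**Corollary 4.** *For every $\kappa>1$,*
$$\frac{\kappa-1}{\kappa-1+G_2}\le p_c(\kappa)\le\frac{\kappa-1}{\kappa-1+G_1}.$$
*In particular, $1-p_c(\kappa)\sim2/\sqrt\kappa$ as $\kappa\to\infty$, and $p_c(\kappa)\sim(\kappa-1)/2$ as $\kappa\to1$.*

| $\kappa$ | 1.1 | 2 | 4 | 10 | 100 | $10^4$ |
|---|---|---|---|---|---|---|
| $p_c$ is at least | 0.045 | 0.257 | 0.416 | 0.571 | 0.826 | 0.980 |
| $p_c$ is at most | 0.046 | 0.272 | 0.443 | 0.596 | 0.833 | 0.981 |

Thus at $\kappa=2$, common words may make up 72% of every topic. On the other hand, no fixed $p<1$ works for all $\kappa$, even with four topics.

## 7 On unbounded dynamic range

When $p$ is close to $1$, a bad instance must have topics that occur in very small proportions. Without such topics the dynamic range is irrelevant.

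**Theorem 5.** *Drop the common-word assumption, so that the non-anchor entries of $\beta^*$ are arbitrary and may be zero. Suppose that $\epsilon=0$, that every nonzero $\gamma^*_{d,i}$ is at least $\gamma_{\min}$, and that $4(1-p)<p\sqrt{\gamma_{\min}}$. Then the ground truth is the only stationary point, and both variants converge to it from every support initialization.*

## 8 Discussion and open problems

Corollary 4 determines the critical anchor mass at both ends of the range of $\kappa$. Its exact value in between remains open.

Our results do not contain those of Awasthi and Risteski. Under their hypotheses they allow discriminative words alongside the common words, and they obtain entrywise accuracy in logarithmically many iterations. We obtain $\ell_1$ accuracy, and we bound the number of iterations only for the smoothed updates. It would be interesting to know whether the unsmoothed updates run in polynomial time whenever $I<G_1$, and how the threshold changes for short documents.

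# Supplementary material

## A Notation

Let $s=1-p$. For a nonnegative vector $v$, let $|v|$ be the sum of its entries. We write $(v)_+$ for the positive part of a vector. Inequalities, products, quotients and square roots of vectors are entrywise.

Put $M_i=\mathbf E_d\gamma_{d,i}$ and $M_i^+=\mathbf E_d\gamma^+_{d,i}$. The update $\gamma^+_{d,i}$ is at least the observed frequency of anchor $i$, so
$$M_i^+\ge\tfrac p2\,\mathbf E_d\gamma^*_{d,i}\ge p\Lambda/2. \tag{1}$$
The responsibilities $\phi_{d,i,j}=\gamma_{d,i}\beta_{i,j}/f_{d,j}$ sum to $1$ over $i$. Jensen's inequality with these weights gives the usual EM bound, for any $(\gamma',\beta')\in\Omega$:
$$L(\gamma,\beta)-L(\gamma',\beta')\ge\mathbf E_d\sum_i\gamma^+_{d,i}\log\frac{\gamma'_{d,i}}{\gamma_{d,i}}+\sum_{i,j}M_i^+\beta^+_{i,j}\log\frac{\beta'_{i,j}}{\beta_{i,j}}. \tag{2}$$

## B Case study 1: Heavy anchors, arbitrary topic priors

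### B.1 An inequality for one document

In this subsection $G=G_1$.

**Lemma 6.** *Let $F,f$ be positive vectors with $|F|\le1$. Put*
$$\sigma=F/f-1,\quad x=|(F-f)_+|,\quad y=|(f-F)_+|,\quad A=Gy,\quad B=Gx.$$
*Let $\eta_1,\eta_2\ge0$ be supported on $\{\sigma>0\}$ and $\{\sigma<0\}$ respectively, with masses $n_1,n_2$. Suppose*
$$\kappa n_1+n_2\le1,\qquad n_1+\kappa n_2\le1,\qquad (1+A)\eta_1+\eta_2\le F.$$
*Then $\langle f,\sigma^2\rangle\ge A\langle\eta_1,\sigma\rangle-B\langle\eta_2,\sigma\rangle$.*

*Proof.* If $x=0$ or $y=0$, the right side is zero. Otherwise the admissible pairs $(\eta_1,\eta_2)$ form a convex set containing pairs with $n_1,n_2>0$. By continuity we may assume that both masses are positive.

*Step 1: the masses.* Put $R=1-n_1-n_2\ge0$. We claim that
$$\frac1{n_1}-G^2n_2\ge\frac{G^2R}4,\qquad\frac1{n_2}-G^2n_1\ge\frac{G^2R}4. \tag{3}$$
The first inequality says that $n_1(1-n_1+3n_2)\le(\kappa+3)/(\kappa+1)^2$.

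If $n_1\le1/(\kappa+1)$, then $n_2\le(1-n_1)/\kappa$ bounds the left side by $n_1(1-n_1)(\kappa+3)/\kappa$, which is increasing on this range. If $n_1\ge1/(\kappa+1)$, then $n_2\le1-\kappa n_1$ bounds it by $n_1(4-(3\kappa+1)n_1)$, which is decreasing on this range. Both bounds equal $(\kappa+3)/(\kappa+1)^2$ at $n_1=1/(\kappa+1)$. The second inequality is symmetric.

*Step 2: splitting the sum.* Let $\tau=1-f/F$. Then
$$\sigma=\frac\tau{1-\tau},\qquad\sigma\tau=\sigma-\tau,\qquad f\sigma^2=F\sigma\tau.$$
Let $r=F-(1+A)\eta_1-\eta_2$, so that $r\ge0$ and $|r|\le R-An_1$. Define
$$X=(1+A)\langle\eta_1,\tau\rangle,\qquad Y=-\langle\eta_2,\tau\rangle.$$
Since $F-f=F\tau$, we have $\langle r,(\tau)_+\rangle=x-X$ and $\langle r,(-\tau)_+\rangle=y-Y$. The difference between the two sides of the lemma is $T_1+T_2+T_3$, where
$$T_1=\langle\eta_1,\sigma\rangle-X,\qquad T_2=(1+B)\langle\eta_2,\sigma\rangle+Y,\qquad T_3=\langle r,\sigma\tau\rangle.$$
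Set
$$u=\frac X{n_1},\quad v=\frac Y{n_2},\quad b=GX,\quad c=A-u,\quad\hat X=\frac X{1+b},\quad\hat Y=\frac Y{1+v}.$$
Note that $c>-1$, because $\tau<1$. Since $\sigma$ is a convex function of $\tau$, Jensen's inequality gives
$$T_1\ge-\frac{Xc}{1+c},\qquad T_2\ge\hat Y(v-B).$$

To bound $T_3$, let $\mu=\frac{G^2}4\max(X\hat X,\hat Y^2)$. On a coordinate with $\tau\ge0$,
$$\sigma\tau\ge\tau^2\ge G\hat Y\tau-\mu.$$
On a coordinate with $\tau=-t<0$,
$$\sigma\tau=\frac{t^2}{1+t}\ge\frac{bt-b^2/4}{1+b}\ge G\hat Xt-\mu,$$
where the first inequality rearranges to $(t-b/2)^2+b^2t/4\ge0$. Hence
$$T_3\ge\hat Y(B-GX)+\hat X(A-GY)-(R-An_1)\mu.$$
Adding the three bounds gives
$$T_1+T_2+T_3\ge\left[\hat X\,\frac{c(c-b)}{1+c}+An_1\mu\right]+\big[W-R\mu\big],$$
where $W=\hat Xu+\hat Yv-G(X\hat Y+\hat XY)$.

*Step 3: both brackets are nonnegative.* For the first bracket this is clear if $c\le0$. If $c>0$, its first term is at least $-\hat Xb^2/4$, while $An_1\mu\ge X\mu\ge\hat Xb^2/4$.

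For the second bracket, put $\hat v=v/(1+v)$ and $\hat b=b/(1+b)$. Then
$$W=X\hat X\left(\frac1{n_1}-G^2n_2\right)+n_2(v-b)(\hat v-\hat b).$$
The map $t\mapsto t/(1+t)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so $(v-b)(\hat v-\hat b)\ge(\hat v-\hat b)^2$. In particular, (3) gives $W\ge RG^2X\hat X/4$. Using also $X\ge\hat X$, we get
$$W\ge\frac{\hat X^2}{n_1}-2G\hat X\hat Y+\frac{\hat Y^2}{n_2}\ge\hat Y^2\left(\frac1{n_2}-G^2n_1\right)\ge\frac{RG^2\hat Y^2}4.$$
Thus $W\ge R\mu$. ∎

### B.2 The gap controls the fit

**Lemma 7.** *Suppose $I<G_1$. At every point with $\gamma^+=\gamma$,*
$$\mathbf E_d\|f_d-f_d^*\|_1^2\le C(p,\kappa)\,(\operatorname{gap}+\epsilon^2).$$

*Proof.* Put $\theta=I/G_1<1$ and $\delta=(1-\theta)/\kappa$. We may assume $\epsilon\le p\delta/(6\kappa)$, since the left side is at most $4$. Until the last paragraph, all word vectors are restricted to the common words.

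*Step 1: the test direction.* Define the floor $m_j=\min_i\beta^*_{i,j}$ and the excess $\xi_i=\beta_i^*-m$. Then
$$0\le\xi_i\le(\kappa-1)m,\qquad|\xi_i|\le s-|m|,\qquad m\le f_d^*\le\kappa m. \tag{4}$$
Let
$$\beta_i'=m+\frac{p_i}{p_i^*}\xi_i,\qquad h_d=\sum_i\gamma_{d,i}\beta'_i,\qquad\sigma_d=\rho_d-1,\qquad Q_d=\langle h_d-f_d,\sigma_d\rangle.$$
Since $M_i^+=M_i$,
$$\mathbf E_dQ_d=\sum_iM_i\sum_{j\text{ common}}(\beta'_{i,j}-\beta_{i,j})(\lambda_{i,j}-1).$$
We have $\beta'_i\ge0$ and $|\beta_i'|\le s/p$. Also $\beta_{i,j}(\lambda_{i,j}-1)$ sums to zero over the whole vocabulary, and its anchor term is at most the gap. Therefore
$$\mathbf E_dQ_d\le(s/p+1)\operatorname{gap}=\operatorname{gap}/p. \tag{5}$$

*Step 2: what the E-step implies.* Fix a document and drop the index $d$. Put
$$f'=f^*/\rho,\quad x=|(f^*-f')_+|,\quad y=|(f'-f^*)_+|,\quad\chi^2=\langle f',\sigma^2\rangle.$$
Then $\tilde f-f=(\tilde f/f^*)(f^*-f')$ and $\lvert f_j-f'_j\rvert\le\epsilon f'_j$. Write the observed frequency of anchor $i$ as $p_i^*\tilde\gamma_i$, so that $\lvert\tilde\gamma_i-\gamma_i^*\rvert\le\epsilon\gamma_i^*$. Put $g_i=p_i\gamma_i/p_i^*$. The equation $\gamma^+=\gamma$ reads
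$$p_i^*(g_i-\tilde\gamma_i)=\sum_{j\text{ common}}\phi_{i,j}(\tilde f_j-f_j). \tag{6}$$
Define $z^\uparrow=(g-\tilde\gamma)_+/(1+\epsilon)$ and $z^\downarrow=(\tilde\gamma-g)_+/(1+\epsilon)$. By (6), and because $g\ge0$,
$$|z^\uparrow|\le x/p,\qquad|z^\downarrow|\le y/p,\qquad z^\downarrow\le\gamma^*.$$
Moreover $g-\gamma^*=z^\uparrow-z^\downarrow+z^0$, where $z^0=\epsilon(z^\uparrow-z^\downarrow)+\tilde\gamma-\gamma^*$. Since $|g|\le1/p$, we have $\|z^0\|_1\le3\epsilon/p$.

Let $U=\sum_iz_i^\downarrow\xi_i$, $V=\sum_iz^\uparrow_i\xi_i$ and $Z=\sum_iz_i^0\xi_i$. Then $h-f^*=V-U+Z$, and so
$$Q=\chi^2-\langle U-V,\sigma\rangle+\langle Z+f'-f,\sigma\rangle. \tag{7}$$

*Step 3: applying Lemma 6.* Let $A=G_1y/s$ and $B=G_1x/s$. By (4),
$$U\le\theta Am,\qquad(\kappa-1)|U|\le\theta A(s-|m|),$$
and the same bounds hold for $V$ with $B$ in place of $A$. Define
$$\eta_1=\frac{U\,\mathbf 1_{\sigma>0}}{(1-\delta)A},\qquad\eta_2=\frac{V\,\mathbf 1_{\sigma<0}}{(1-\delta)B},$$
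reading $0/0$ as $0$. Since $\theta\le1-\delta$, each of these vectors is at most $m$ and has mass at most $(s-|m|)/(\kappa-1)$. Their supports are disjoint, so $|\eta_1|+|\eta_2|\le|m|$. It follows that
$$\kappa|\eta_1|+|\eta_2|\le s,\qquad|\eta_1|+\kappa|\eta_2|\le s.$$
Next, $z^\downarrow\le\gamma^*$ gives $f^*\ge m+U$. Hence
$$(1-\delta)f^*\ge m+U-\delta\kappa m=\theta m+U\ge(1-\delta)(1+A)\eta_1.$$
Also $\eta_2\le m\le f^*$. So Lemma 6 applies to $f^*/s$, $f'/s$, $\eta_1/s$ and $\eta_2/s$, and it gives
$$\langle U-V,\sigma\rangle\le(1-\delta)\chi^2.$$

*Step 4: the noise.* By (4), $\lvert Z_j\rvert\le3\epsilon(\kappa-1)f_j^*/p$. We also have $\sum_jf'_j\lvert\sigma_j\rvert=x+y$ and $\sum_jf^*_j\lvert\sigma_j\rvert\le x+y+\chi^2$. The last term of (7) is therefore at most $(3\kappa\epsilon/p)(x+y+\chi^2)$ in absolute value. By Cauchy–Schwarz, $(x+y)^2\le|f'|\chi^2\le2\chi^2$. Thus
$$Q\ge\frac\delta2\chi^2-\frac{3\kappa\epsilon}p(x+y)\ge\frac\delta8(x+y)^2-\frac{18\kappa^2\epsilon^2}{p^2\delta}.$$

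Finally, (6) shows that the $\ell_1$ norm of $\tilde f-f$ on the anchors is at most its norm on the common words. So on the whole vocabulary, $\|f-f^*\|_1\le3(x+y)+\epsilon$. Averaging over documents and using (5) finishes the proof. ∎

### B.3 From the fit to the parameters

The next two lemmas do not use the common-word assumption.

**Lemma 8.** *Let $r^2=\mathbf E_d\|f_d-f_d^*\|_1^2$. Then $\max_i\|\beta_i-\beta_i^*\|_1\le8r/(p\sqrt\Lambda)$. If $r=0$, then also $\gamma=\gamma^*$.*

*Proof.* We may assume $r\le p\sqrt\Lambda/2$, as the bound is trivial otherwise. Let $r_d=\|f_d-f_d^*\|_1$ and $g_{d,i}=p_i\gamma_{d,i}/p_i^*$. The anchor coordinates give $\|g_d-\gamma^*_d\|_1\le r_d/p$.

Put $\Delta_k=(p_k^*/p_k)\beta_k-\beta_k^*$ and $\Delta=\max_k\|\Delta_k\|_1$. The vector $\sum_kg_{d,k}\Delta_k=f_d-\sum_kg_{d,k}\beta_k^*$ has norm at most $2r_d/p$. Therefore
$$\Big\|\sum_k\gamma^*_{d,k}\Delta_k\Big\|_1\le(2+\Delta)\,r_d/p.$$
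Let $\Sigma=\mathbf E_d[\gamma_d^*\gamma_d^{*\top}]$. Multiplying the vector on the left by $(\Sigma^{-1}\gamma_d^*)_i$ and averaging gives $\Delta_i$. This multiplier has second moment at most $1/\Lambda$. By Cauchy–Schwarz, $\Delta\le(2+\Delta)r/(p\sqrt\Lambda)$, and so $\Delta\le4r/(p\sqrt\Lambda)$.

The entries of $\Delta_i$ sum to $p_i^*/p_i-1$, which gives $\|\beta_i-\beta_i^*\|_1\le2\Delta$. If $r=0$, then $p_i=p_i^*$ and $\gamma=g=\gamma^*$. ∎

### B.4 Convergence of the updates

We use Łojasiewicz's gradient inequality. If $\Phi$ is real analytic near $z$, then $\lvert\Phi-\Phi(z)\rvert^\alpha\le C\|\nabla\Phi\|$ near $z$, for some $C$ and some $\alpha\in(0,1)$. The argument below is that of Absil et al. (2005), applied in square-root coordinates.

**Lemma 9.** *From any support initialization, both variants converge to a stationary point.*

*Proof.* Constants in this proof may depend on the instance and the initialization. Let $L_t$ be the loss at iterate $t$, and let $D_t=L_t-L_{t+1}$. In both variants $L_{t+1}\le L(\gamma^+,\beta^+)$. By (1), (2) and the Hellinger lower bound on KL divergence,
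$$\|\sqrt{\gamma^+}-\sqrt\gamma\|_2^2+\|\sqrt{\beta^+}-\sqrt\beta\|_2^2\le CD_t. \tag{8}$$
In particular $L_t$ decreases to a limit $L_\infty$. Hence $f_{d,j}$ stays bounded away from zero wherever $\tilde f_{d,j}>0$, and all multiplicative factors in the updates are bounded.

Let $\Phi=L+\mathbf E_d|f_d|-1$, viewed as a function of the square roots of the allowed entries, with no row-sum constraints. It agrees with $L$ on $\Omega$ and is analytic near the closure of the trajectory. Up to constant factors, its partial derivatives at an iterate are
$$\sqrt{\gamma_{d,i}}\,(1-\gamma^+_{d,i}/\gamma_{d,i})\qquad\text{and}\qquad\sqrt{\beta_{i,j}}\,\big(M_i-M_i^++M_i^+(1-\lambda_{i,j})\big).$$
Since $1-\lambda=(1-\sqrt\lambda)(1+\sqrt\lambda)$ and the factors are bounded, (8) gives $\|\nabla\Phi\|\le C\sqrt{D_t}$.

Cover the compact set of limit points by finitely many Łojasiewicz neighborhoods. For large $t$ we obtain $(L_t-L_\infty)^\alpha\le C\sqrt{D_t}$. If $L_t>L_\infty$, concavity gives
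$$(L_t-L_\infty)^{1-\alpha}-(L_{t+1}-L_\infty)^{1-\alpha}\ge\frac{(1-\alpha)D_t}{(L_t-L_\infty)^\alpha}\ge\frac{1-\alpha}C\sqrt{D_t}.$$
If $L_t=L_\infty$, then $D_t=0$. Thus $\sum_t\sqrt{D_t}<\infty$, and $\beta^t$ converges by (8). So does $\gamma^t$: by (8) for the incomplete updates, and by continuity of the minimizer for the full updates.

The limit satisfies $\gamma^+=\gamma$. Every allowed entry $\beta^t_{i,j}$ is positive at all finite times. If $\lambda_{i,j}>1$ at the limit, this entry would eventually grow geometrically, which is impossible. So the gap at the limit is zero. ∎

Lemmas 7, 8 and 9 prove Theorem 1.

### B.5 Smoothed updates

*Proof of Theorem 2.* Consider $L_\nu=L-\nu\sum_{i,j}\log\beta_{i,j}\ge0$, where the sum runs over allowed entries. By (1), $\nu N\le\zeta M_i$ for every $i$, and hence $\nu NK\le1$. Comparing with uniform $\gamma$ shows that initially $L_\nu\le2\log(KN)$.

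Let $\beta'$ be the smoothed update, and let $\psi(t)=t-1-\log t\ge0$. By (2), one iteration decreases $L_\nu$ by at least
$$\sum_{i,j}(M_i\beta^+_{i,j}+\nu)\log\frac{\beta'_{i,j}}{\beta_{i,j}}=\sum_{i,j}(M_i\beta^+_{i,j}+\nu)\,\psi\!\left(\frac{\beta_{i,j}}{\beta'_{i,j}}\right).$$
Also $\beta'_{i,j}/\beta_{i,j}\ge\lambda_{i,j}/(1+\zeta)$. If the gap exceeds $3\zeta$, one of these ratios is at least $1+\zeta$, and the decrease is at least $\nu\psi(1/(1+\zeta))\ge\nu\zeta^2/8$. This can happen at most $16\log(KN)/(\nu\zeta^2)$ times. The error bound follows from Lemmas 7 and 8. ∎

## C Case study 2: Light anchors, rare topics

### C.1 The instance

Put $k(a)=(a+1)/(2\sqrt a)$, so that $G_2-1=\kappa/k(\kappa)$ and $k(\kappa)>1$. An instance with larger anchor mass is still admissible. We may therefore increase $p$ until $\kappa/k(\kappa)<I-1<\kappa k(\kappa)$. Now fix $a\in(1,\kappa)$ so close to $\kappa$ that $k=k(a)$ satisfies
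$$\kappa/k<I-1<\kappa k. \tag{9}$$

The common words are $1$ and $2$, and we write $\bar j=3-j$. The topics are $H_1,H_2,R_1,R_2$, each with anchor mass $p$. On the common words,
$$\beta^*_{H_1}=\beta^*_{R_2}=\frac s{\kappa+1}(\kappa,1),\qquad\beta^*_{H_2}=\beta^*_{R_1}=\frac s{\kappa+1}(1,\kappa).$$

Fix $\omega>0$ so small that $(1+I\omega)a<\kappa$ and $\frac1{1+\omega}-\frac s{\kappa+1}>\frac12$. We will take $\tau>0$ small, and then $\zeta>0$ small depending on $\tau$. Two document types are given by
$$(c_1,c_2)=(a,\,1\pm\zeta),\qquad(e_1,e_2)=\pm\tau(-\sqrt a,\,1),$$
with the same sign in both places. The other two are their mirror images, obtained by exchanging the indices $1$ and $2$. Each type has the following unnormalized word counts:

- word $j$ has count $c_j+e_j$;
- the anchor of $R_j$ has count $\omega c_j-e_j$;
- the anchor of $H_j$ has count $w_j$, where
$$Iw_j=\kappa c_j-(1+I\omega)c_{\bar j}+\kappa e_j+(I-1)e_{\bar j}. \tag{10}$$

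All counts are positive when $\tau$ and $\zeta$ are small.

We check that they are an exact mixture of the true topics. The two topics that favor word $j$ have total anchor count
$$t_j=w_j+\omega c_{\bar j}-e_{\bar j}=\frac{\kappa(c_j+e_j)-(c_{\bar j}+e_{\bar j})}I.$$
The mixture with these anchor counts gives word $j$ the count $\frac s{p(\kappa+1)}(\kappa t_j+t_{\bar j})=c_j+e_j$, as required.

Normalize each type, and repeat it in the corpus in proportion to its total count. Only two distinct totals occur. Their ratio is continuous and strictly increasing in $\zeta$, so we can make it rational. Corpus averages of normalized counts are then proportional to sums of unnormalized counts over the four types. We denote these sums by $\sum$.

Finally, regard the counts as vectors indexed by type. The span of the four anchor counts contains $c_j+e_j$ and $\omega c_j-e_j$, hence $c_1,c_2,e_1,e_2$. At $\zeta=0$ these four vectors are independent: the first two are even under the change of sign, the last two are odd, and $a\ne1$. Hence $\Lambda>0$ for small $\zeta$.

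### C.2 The local minimum

Let $\beta^\circ_{H_j}$ be concentrated on its anchor. Let $\beta^\circ_{R_j}$ put mass $\omega/(1+\omega)$ on its anchor and $1/(1+\omega)$ on word $j$. By the choice of $\omega$, $\|\beta^\circ_{R_j}-\beta^*_{R_j}\|_1>1$.

These four topics have disjoint supports. The optimal unnormalized proportions are therefore $\gamma^\circ_{H_j}=w_j$ and $\gamma^\circ_{R_j}=(1+\omega)c_j$. The fitted count of word $j$ is $c_j$, so $\sigma_j:=\rho_j-1=e_j/c_j$. Since $\sum e_j=0$, this point is fixed by the updates.

**Lemma 10.** *For sufficiently small $\zeta>0$, we have $\lambda_{i,j}<1$ at $(\gamma^\circ,\beta^\circ)$ for each common word $j$ and each topic $i\ne R_j$.*

*Proof.* By symmetry take $j=1$. The sign of $\lambda_{i,1}-1$ is that of $\sum\gamma^\circ_i\sigma_1$. At $\zeta=0$,
$$\sum c_1\sigma_1=\sum c_2\sigma_1=0,\qquad\sum e_1\sigma_1=4\tau^2,\qquad\sum e_2\sigma_1=-4k\tau^2.$$
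By (9) and (10),
$$I\sum w_1\sigma_1=4\tau^2\big(\kappa-(I-1)k\big)<0,\qquad I\sum w_2\sigma_1=4\tau^2(I-1-\kappa k)<0.$$
These inequalities persist for small $\zeta$, which handles $H_1$ and $H_2$. For $R_2$,
$$\sum c_2\sigma_1=-2\tau\zeta\left(\frac1{\sqrt a}+\frac a{1-\zeta^2}\right)<0. \tag{11}$$
∎

*Proof of Theorem 3, parts 1 and 2.* Let $\iota$ be the largest of the six entries $\beta_{i,j}$ covered by Lemma 10. Near $(\gamma^\circ,\beta^\circ)$, each update multiplies $\iota$ by at most a fixed constant smaller than $1$. There the responsibilities differ by $O(\iota)$ from those at $(\gamma^\circ,\beta^\circ)$. Since $(\gamma^+,\beta^+)$ is a smooth function of the responsibilities, it lies within $O(\iota)$ of that point.

Hence trajectories that start close enough stay in the neighborhood and converge to $(\gamma^\circ,\beta^\circ)$. For the full updates we also use the continuity of the E-step.

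The loss does not increase along the incomplete updates, so every nearby point has loss at least $L(\gamma^\circ,\beta^\circ)$. If equality holds, (2) shows that the point is fixed, and so it equals $(\gamma^\circ,\beta^\circ)$. The minimum is therefore strict. ∎

### C.3 The uniform initialization

*Proof of Theorem 3, part 3.* Give each $R_j$ one anchor and each $H_j$ $n$ equally likely anchors. After merging, the uniform initialization has
$$\beta_{R_j}=\left(\tfrac13,\tfrac13,\tfrac13\right),\qquad\beta_{H_j}=\left(\tfrac n{n+2},\tfrac1{n+2},\tfrac1{n+2}\right),$$
with the anchor listed first. The full update is continuous in $\beta$, and $\beta^\circ$ attracts a neighborhood. So it suffices to prove convergence from the limiting initialization $n=\infty$.

On that trajectory each $H_j$ stays concentrated on its anchor. By mirror symmetry, both topics $R_j$ have the same anchor mass, and they divide their remaining mass between words $j$ and $\bar j$ in the ratio $(1+\vartheta):(1-\vartheta)$. Initially $\vartheta=0$. From the first update onward the anchor mass is $\omega/(1+\omega)$, because each $R_j$ receives half of the common-word counts. It remains to show that $\vartheta\to1$.

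Let $\mathrm{kl}(u,z)$ be the KL divergence between two-point distributions with odds $(1+u):(1-u)$ and $(1+z):(1-z)$. In type $d$, let the anchors of $R_1,R_2$ have total count $A_d$ and ratio $(1+u_d):(1-u_d)$. Let the common words have total count $B_d$ and ratio $(1+v_d):(1-v_d)$. By the chain rule for KL divergence, the part of the loss after the E-step that depends on $\vartheta$ is proportional to
$$\ell(\vartheta)=\sum_d\min_{-1<z<1}\big[A_d\,\mathrm{kl}(u_d,z)+B_d\,\mathrm{kl}(v_d,\vartheta z)\big].$$
For $0\le\vartheta<1$, the M-step maximizes a strictly concave surrogate whose derivative at the current $\vartheta$ is $-\ell'(\vartheta)$. So it increases $\vartheta$ whenever $\ell'(\vartheta)<0$. We show that $\ell'<0$ on all of $[0,1]$.

First take $\tau=\zeta=0$. Then $u_d=v_d=\pm b$, where $b=(a-1)/(a+1)$, and by symmetry we may consider the sign $+$. For $0\le\vartheta<1$, the minimizer satisfies $z\ge b$ and $\vartheta z<b$. Its contribution to $\ell'$ is
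$$B_d\,\frac{z(\vartheta z-b)}{1-\vartheta^2z^2}<0.$$
At $\vartheta=1$ the minimizer is $z=b$, and both divergences vanish. The map $(\vartheta,z)\mapsto(z,\vartheta z)$ is nonsingular there. So the joint Hessian is positive definite, and $\ell''(1)>0$.

By the implicit function theorem, $\ell$ is smooth in $(\vartheta,\tau,\zeta)$. Hence there is $\vartheta_0<1$ such that, for all small $\tau$ and $\zeta$, we have $\ell'<0$ on $[0,\vartheta_0]$ and $\ell''>0$ on $[\vartheta_0,1]$. Differentiating at $\beta^\circ$ gives $\ell'(1)=\sum c_2\sigma_1$, which is negative by (11). Thus $\ell'<0$ on $[0,1]$.

The iterates $\vartheta$ therefore increase to a fixed point of the update, and this fixed point must be $1$. ∎

## D On unbounded dynamic range

*Proof of Theorem 5.* By Lemmas 8 and 9, it suffices to show that a stationary point fits every document exactly. Repeat Step 1 of Lemma 7 on the non-anchor words, with $\beta'_i=(p_i/p_i^*)\beta_i^*$. This gives $h=\sum_ig_i\beta^*_i$ and $\mathbf E_dQ_d\le0$.

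Fix a document. We keep only the non-anchor words with $f_j^*>0$, since $h_j=f_j=0$ for the others. Let $H=\|\sqrt g-\sqrt{\gamma^*}\|_2$, $t=\min(H,1)$ and $q=t(2-t)$. Then $t\le q\le1$ and $\lvert\sqrt{1\pm q}-1\rvert\le t$. For either sign, the AM–GM inequality gives
$$\frac{(h_j-f_j)(f^*_j-f_j)}{f_j}\mp q(f_j^*-f_j)\ge-\Big(\sqrt{h_j}-\sqrt{(1\pm q)f_j^*}\Big)^2.$$
Choose the sign of $f_j^*-f_j$ and sum over $j$. This yields
$$Q\ge t\,\|f^*-f\|_1-\big(\|\sqrt h-\sqrt{f^*}\|_2+t\sqrt s\big)^2.$$

By Cauchy–Schwarz in each word, $\|\sqrt h-\sqrt{f^*}\|_2^2\le sH^2$. By (6), and because $g$ vanishes outside the support of $\gamma^*$,
$$\|f^*-f\|_1\ge p\|g-\gamma^*\|_1\ge p\max\big(H^2,\sqrt{\gamma_{\min}}\,H\big).$$
Therefore $Q\ge(p\sqrt{\gamma_{\min}}-4s)H^2$.

Since $\mathbf E_dQ_d\le0$, every document has $H=0$ and $Q=0$. The first equality says that the anchors are fitted exactly and that $h=f^*$. The second then reads $\sum_j(f_j^*-f_j)^2/f_j=0$, so the other words are fitted exactly as well. ∎
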